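\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the Converse of Noether's Principle and Liouville's Theorem
for Constrained Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider autonomous optimal control problems with $C^2$ data, locally
bounded maximizing controls, and equality and inequality state-input
constraints that satisfy the rank condition. Their maximized Hamiltonian
need not be even piecewise smooth. We prove that a difference of convex
functions which Poisson commutes with this Hamiltonian almost everywhere is
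conserved along every Pontryagin extremal, and generates an almost
everywhere defined symmetry of the extremals and of their cost. We then
prove a Liouville theorem: if a problem with $n$ states has $n$ such
functions, in involution and independent almost everywhere, then almost
every extremal on a compact level set is quasi-periodic. Nothing is assumed
about switchings, singular arcs or chattering. Both conservation and
quasi-periodicity can fail if the rank condition is weakened to
positive-linear independence.
\end{abstract}


\section{Introduction}

In classical mechanics, symmetries produce conservation laws, conservation
laws generate symmetries, and enough conservation laws in involution force
the motion to be quasi-periodic. The first statement is Noether's theorem,
the second is its converse, and the third is the Liouville--Arnold theorem
\cite{Arnold}. Answering a question of Tikhomirov \cite{Tikhomirov}, Torres
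\cite{Torres} proved the first for optimal control problems with mixed
constraints that satisfy a rank condition. We prove versions of the other
two for such problems.

When the maximized Hamiltonian $\cH$ is smooth the classical theory applies,
and Rocha and Torres \cite{RochaTorres} used it to integrate extremals by
quadratures. Inequality constraints destroy this smoothness. The Hamiltonian
vector field is then only of bounded variation, extremals may branch or
chatter, and the conservation laws, starting with $\cH$ itself, are
nonsmooth. We work with conservation laws that are DC, that is, locally
differences of convex functions. This class contains everything obtained
from $\cH$ and $C^2$ functions by $C^2$ operations, maxima and minima.

Assume that the data are autonomous and $C^2$, that the maximizing controls
are locally bounded, and that the active constraints satisfy the rank
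condition. Theorem~\ref{t:noether} says that a DC function is a conservation
law exactly when its Hamiltonian flow, which is defined almost everywhere on
the state-costate space, maps extremals to extremals and preserves the cost
up to a gauge term. Theorem~\ref{t:liouville}, our main result, says that if
$n$ DC conservation laws are in involution, then the extremal through almost
every point where they are independent and have a compact level set is
quasi-periodic. If the laws are semiconvex and include $\cH$, it is a linear
motion on a Lipschitz $n$-torus. The noncommutative setting of Nekhoroshev
\cite{Nekhoroshev} is also covered. The exceptional null set cannot be
removed, and we do not construct action variables.

The closest earlier work we know is that of Pukhlikov \cite{Pukhlikov}, who
treats Liouville's theorem in optimal control within the class of piecewise
smooth Hamiltonians and integrals. Here no decomposition into smooth pieces
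is available. Arnaud and Xue \cite{ArnaudXue} allow $C^1$ integrals, or
Lipschitz foliations by Lagrangian graphs, but their Hamiltonian is $C^2$.

The main obstacle is that a vanishing bracket does not make rough flows
commute. It does for Lipschitz vector fields \cite{RampazzoSussmann} and, by
a recent theorem of Bianchini and Talamini \cite{BianchiniTalamini}, for
bounded $W^{1,2}$ fields with bounded divergence; see also
\cite{ColomboTione,RST}. It does not for $W^{1,p}$ fields with $p<2$
\cite{BianchiniTalamini}, and our fields are rougher still. We first show
that the rank condition extends conservation from almost every extremal to
every extremal. This allows us to obtain commutation from Hofer's
energy--capacity inequality. Section~\ref{s:ridge} shows what happens
without the rank condition: an integral may fail on a null set of singular
extremals, and almost no extremal of an invariant open set is then
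quasi-periodic.


\section{Constrained Problems and Their Extremals}

Let $(P)$ be the problem
\begin{gather*}
\int_a^b L(x,u)\dd t\to\min\,,\qquad \dot x=\varphi(x,u)\,,\\
\phi_i(x,u)=0\quad(i\in\mathcal E)\,,\qquad
\phi_i(x,u)\ge0\quad(i\in\mathcal I)\,,
\end{gather*}
where $x$ ranges over an open subset of $\R^n$, $u$ ranges over a Euclidean
space, and $\mathcal E$, $\mathcal I$ are finite. Boundary conditions play no
role. Let $U(x)$ be the set of controls that satisfy the constraints at $x$.
For $z=(x,\psi)$ put
\[
H=\psi\cdot\varphi-L+\lambda\cdot\phi\,,\qquad
\cH(z)=\max_{u\in U(x)}\bigl(\psi\cdot\varphi(x,u)-L(x,u)\bigr)\,.
\]
We fix an open set $\Omega\subset\R^{2n}$ and make the following hypotheses.
\begin{itemize}
\item[(H1)] The functions $L$, $\varphi$, $\phi$ are of class $C^2$.
\item[(H2)] The maximum is attained for $z\in\Omega$, and the maximizers are
bounded when $z$ stays in a compact subset of $\Omega$.
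\item[(H3)] (Rank condition.) For $u\in U(x)$, the gradients
$\partial\phi_i/\partial u$ of the constraints with $\phi_i(x,u)=0$ are
linearly independent.
\end{itemize}

An \emph{extremal} is a locally absolutely continuous curve $z(\cdot)$ in
$\Omega$ for which there are measurable $u(\cdot)$, $\lambda(\cdot)$ such
that, for almost every $t$, $u(t)$ is a maximizer at $z(t)$ and
\[
\dot x=H_\psi\,,\quad \dot\psi=-H_x\,,\quad H_u=0\,,\qquad
\lambda_i\ge0\,,\quad\lambda_i\phi_i=0\quad(i\in\mathcal I)\,.
\]
These are the conditions of the maximum principle in normal form
\cite{Dmitruk}; the abnormal case is obtained by taking $L=0$. A
\emph{conservation law} is a function on $\Omega$ that is constant along
every extremal.

We write $J(x,\psi)=(\psi,-x)$ and $\{f,g\}=\nabla f\cdot J\nabla g$. A
\emph{trajectory} of a locally Lipschitz function $K$ is a locally Lipschitz
solution of $\dot z\in J\partial K(z)$, where $\partial K$ is Clarke's
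gradient. A function is \emph{semiconvex} if it is locally the sum of a
convex and a $C^2$ function. Semiconvex functions are DC, the DC class is
stable under products and $C^2$ compositions, and a DC function on $\R^{2n}$
is globally a difference of convex functions \cite{Hartman}. If $K$ is DC,
then $\nabla K$ is locally bounded and of locally bounded variation, and
$\partial K=\{\nabla K\}$ almost everywhere.

\begin{lemma}\label{l:semiconvex}
Under \textup{(H1)--(H3)}, $\cH$ is semiconvex and every extremal is a
trajectory of $\cH$. A trajectory $z(\cdot)$ is an extremal if $\cH$ is
differentiable at $z(t)$ for almost every $t$.
\end{lemma}

\begin{proof}
Let $u_0\in U(x_0)$. By (H3) and the implicit function theorem there is a
$C^2$ map $v(x',x,u)$, defined near $(x_0,x_0,u_0)$, with $v(x,x,u)=u$ and
$\phi_i(x',v)=\phi_i(x,u)$ for all constraints active at $(x_0,u_0)$. Thus
$v\in U(x')$ if $u\in U(x)$. If $u$ is a maximizer at $z=(x,\psi)$, then
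\[
f(x',\psi')=\psi'\cdot\varphi(x',v)-L(x',v)
\]
lies below $\cH$ and touches it at $z$. By (H2) and compactness, for $z$ in a
compact set these functions are defined on balls of a fixed radius and are
bounded in $C^2$. Hence $\cH+C|z|^2$ is locally a supremum of convex
functions.

By (H3) each maximizer has a unique Kuhn--Tucker multiplier $\lambda$. We
have $f=H(x',v,\psi',\lambda)$ and $H_u=0$, so
$(H_x,H_\psi)=\nabla f(z)\in\partial\cH(z)$. Thus extremals are trajectories.
At a point of differentiability this is the only element of $\partial\cH(z)$,
and a measurable selection of maximizers gives the last assertion.
\end{proof}

By Ambrosio's theorem \cite{Ambrosio}, a DC Hamiltonian has a
measure-preserving flow. As a tool we need uniqueness of the individual
trajectories. The proof combines an estimate along one trajectory only, as
in \cite{CaravennaCrippa}, with the anisotropic scaling of
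\cite{Bouchut,Ambrosio}.

\begin{lemma}\label{l:flow}
Let $K$ be a compactly supported DC function on $\R^{2n}$, and let
$K^\epsilon$ be its mollifications. There is a Borel set $R_K$ of full
measure, each point of which lies on exactly one trajectory of $K$. These
trajectories form a measure-preserving flow $\Phi^K$ on $R_K$. For
$z\in R_K$ we have $\Phi^{K^\epsilon}_t(w)\to\Phi^K_t(z)$, locally uniformly
in $t$, as $(w,\epsilon)\to(z,0)$, and each $\Phi^K_t$ is continuous on
$R_K$.
\end{lemma}

\begin{proof}
Locally uniform limits of trajectories of $K$, or of $K^\epsilon$ as
$\epsilon\to0$, are trajectories of $K$ \cite[Ch.~1--2]{AubinCellina}. So the
last sentence follows from uniqueness and the Arzel\`a--Ascoli theorem.

Let $B$ be a closed ball containing the supports of the $K^\epsilon$. Push
Lebesgue measure on $B$ to path space by the flow of $K^\epsilon$, and let
$\eta$ be a weak limit as $\epsilon\to0$. Then $\eta$ is carried by
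trajectories $\gamma$ of $K$, and its image under each map
$\gamma\mapsto\gamma(t)$ is Lebesgue measure on $B$. Let $\tau(\gamma)$ be
the supremum of the $t\ge0$ such that all trajectories starting at
$\gamma(0)$ agree on $[0,t]$. It is a Borel function, since the diameter of
the set of these trajectories is upper semicontinuous in $\gamma(0)$. Fix
$T>0$, and let $\beta$ be the image of $\eta|_{\{\tau<T\}}$ under
$\gamma\mapsto\gamma(\tau)$. We show that $\beta=0$.

Write $K=K_1-K_2$ with $K_i$ convex, and put $W=K_1+K_2$. For a convex $f$,
the Poincar\'e inequality and the interior Lipschitz bound for convex
functions, applied to $f$ minus an affine function, give
\begin{equation}\label{e:osc}
\operatorname{diam}\partial f\bigl(\bar B_r(y)\bigr)
\le C_n r^{1-2n}\,\Delta f\bigl(B_{4r}(y)\bigr)\,.
\end{equation}
Let $S$ be a symplectic matrix, $\mu_S$ the measure
$\operatorname{tr}(S^{T}D^2W\,S)$, and $\kappa_r$ the normalized indicator of
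$SB_{4r}(0)$. If $\tau(\gamma)<T$ and $0<\delta<1$, some trajectory
$\tilde\gamma$ equals $\gamma$ at time $\tau$ but not on all of
$[\tau,\tau+\delta]$. Both $S^{-1}\gamma$ and $S^{-1}\tilde\gamma$ are
trajectories of $K\circ S$. Apply \eqref{e:osc} to $K_1\circ S$ and
$K_2\circ S$, and integrate up to the first time at which these two curves
are at distance $r$. For all small $r$ we get
\begin{equation}\label{e:branch}
1\le C\int_\tau^{\tau+\delta}(\mu_S*\kappa_r)(\gamma(t))\dd t\,,
\end{equation}
where $C$ depends only on $n$.

Let $E$ be compact. Restrict $\eta\otimes\mathrm dt$ to
$\{\tau<T,\ \gamma(\tau)\in E,\ \tau<t<\tau+\delta\}$ and take its image under
$(\gamma,t)\mapsto\gamma(t)$. This measure has a density $q_\delta\le T+1$ and
mass $O(\delta)$, and it is supported within distance $O(\delta)$ of $E$.
Write $\mu_S=f_S\dd z+\mu_S^s$ with $\mu^s_S$ singular. By \eqref{e:branch}
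and Fatou's lemma,
\[
\beta(E)\le C\int f_Sq_\delta\dd z+C(T+1)\,\mu_S^s(E_\delta)\,,
\]
where $E_\delta$ is an $O(\delta)$-neighborhood of $E$. Letting $\delta\to0$
gives $\beta\le C(T+1)\mu_S^s$.

By Alberti's rank-one theorem \cite{Alberti}, the singular part of $D^2W$ is
$(e\otimes e)\,\sigma$ for a measure $\sigma$ and a Borel unit vector field
$e$. So $\beta$ has a density with respect to $\sigma$, bounded by
$C(T+1)|S^Te|^2$ for all $S$ in a countable dense subset of the symplectic
group. This group is transitive on nonzero vectors, hence $\beta=0$.

The same argument applies to $-K$. Thus the set $R$ of points that lie on
only one trajectory has full measure, and the maps $\Phi^K_t$ preserve
measure. The set $R_K=\{z\in R:\Phi^K_jz\in R\text{ for all }j\in\mathbb Z\}$
is invariant and has the required properties.
\end{proof}

We shall often use two consequences. By Fubini's theorem, almost every
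trajectory spends zero time in a given null set. In particular
$\frac{\mathrm d}{\mathrm ds}f(\Phi^K_sz)=\{f,K\}(\Phi^K_sz)$ for almost all
$(z,s)$ if $f$ is Lipschitz. Also, $f\circ\Phi^K_s\to f$ in
$L^1_{\mathrm{loc}}$ as $s\to0$ for every $f\in L^1_{\mathrm{loc}}$.

If $K$ is DC on $\Omega$, multiplication by cutoff functions shows that
almost every point of $\Omega$ lies on exactly one maximal trajectory. We
keep the notation $\Phi^K$ for the resulting local flow, and write
$\Phi=\Phi^{\cH}$. By Lemma~\ref{l:semiconvex}, for almost every $z$ the
curve $t\mapsto\Phi_tz$ is the unique extremal through $z$.


\section{Conservation, Commutation and Quasi-Periodicity}

The first lemma is the place where semiconvexity, and hence the rank
condition, is used.

\begin{lemma}\label{l:all}
On an open set let $G$ be semiconvex and $K$ locally Lipschitz, with
$\{K,G\}=0$ almost everywhere. Then $K$ is constant along every trajectory
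of $G$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a trajectory. At almost every $t_0$ the functions $\gamma$,
$G\circ\gamma$, $K\circ\gamma$ are differentiable, and
$v=\dot\gamma(t_0)=Ja$ with $a\in\partial G(z_0)$, $z_0=\gamma(t_0)$. We must
show that $c=(K\circ\gamma)'(t_0)$ is zero.

As $r\downarrow0$, the functions $(G(z_0+rw)-G(z_0))/r$ converge to the
support function $h(w)$ of $\partial G(z_0)$. By semiconvexity their gradients
converge almost everywhere. Along a subsequence, $(K(z_0+rw)-K(z_0))/r$
converges to a $\Lambda$-Lipschitz function $\kappa(w)$, and the gradients
converge weakly$^*$. Hence $\{\kappa,h\}=0$ almost everywhere, and
$\kappa(\tau v)=c\tau$ for $\tau\in\R$.

Similarly $h(\tau v)$ is linear in $\tau$. Since
$h(\tau v)\ge\tau a\cdot Ja=0$, it vanishes. Therefore $g(w)=h(w)-a\cdot w$ is
nonnegative, sublinear, and invariant under translations along $v$. The
translates $\kappa_\tau=\kappa(\cdot+\tau v)$ satisfy
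\[
\nabla\kappa_\tau\cdot v=-\nabla\kappa_\tau\cdot J\nabla g
\quad\text{almost everywhere.}
\]
For $N>0$ let $p$ be the probability density proportional to
$\exp(-Ng(w)-|w|^2/2)$. From
$0=\int\operatorname{div}(wp)=2n-\int(Ng+|w|^2)p$ we get
$\int|w|p\le\sqrt{2n}$. So $m(\tau)=\int\kappa_\tau p$ satisfies
$|m(\tau)-c\tau|\le\Lambda\sqrt{2n}$. The field
$J\nabla p=-(NJ\nabla g+Jw)p$ is divergence free and decays rapidly, so
\[
m'(\tau)=-\int(\nabla\kappa_\tau\cdot J\nabla g)\,p
=\frac1N\int(\nabla\kappa_\tau\cdot Jw)\,p\,,\qquad
|m'(\tau)|\le\frac{\Lambda\sqrt{2n}}N\,.
\]
Letting $\tau\to\infty$ gives $|c|\le\Lambda\sqrt{2n}/N$, and $N$ is
arbitrary.
\end{proof}

We next use Hofer's inequality \cite{Hofer}, \cite[Ch.~5]{HoferZehnder}: if
the time-$s$ map of a smooth compactly supported Hamiltonian $D_\sigma(z)$ on
$\R^{2n}$ moves an open ball of radius $\delta$ off itself, then
\begin{equation}\label{e:hofer}
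\Bigl|\int_0^s(\max D_\sigma-\min D_\sigma)\dd\sigma\Bigr|\ge\pi\delta^2\,.
\end{equation}
The idea of deducing commutation from the smallness of the Hamiltonian of a
commutator comes from $C^0$ symplectic topology \cite{CardinViterbo,HLS}. Our
flows are discontinuous, but the stability in Lemma~\ref{l:flow} is enough.

\begin{lemma}\label{l:commute}
Let $G$, $K$ be compactly supported DC functions, $s,t\in\R$, and $Q$ an open
set. Suppose that $K(\gamma(t))=K(\gamma(0))$ for every trajectory $\gamma$ of
$G$ with $\gamma(0)\in Q$. Then $\Phi^G_t\Phi^K_sz=\Phi^K_s\Phi^G_tz$ for
almost every $z$ such that $\Phi^K_\sigma z\in Q$ for all $\sigma$ between $0$
and $s$.
\end{lemma}

\begin{proof}
We may assume that $z\in R_G\cap R_K$, $\Phi^K_sz\in R_G$ and
$\Phi^G_tz\in R_K$. Put $f=\Phi^{G^\epsilon}_t$ and
$g_\sigma=\Phi^{K^\epsilon}_\sigma$. Suppose that the conclusion fails at $z$.
By Lemma~\ref{l:flow} there are $\delta>0$ and a compact $Q'\subset Q$ such
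that, for all small $\epsilon$ and all $\sigma$ between $0$ and $s$,
\[
fg_s(B_\delta(z))\cap g_sf(B_\delta(z))=\emptyset\,,\qquad
g_\sigma(B_{2\delta}(z))\subset Q'\,.
\]
Let $\tilde g_\sigma=f^{-1}g_\sigma f$ and
$\chi_\sigma=\tilde g_\sigma^{-1}g_\sigma$. Then $\chi_s$ moves $B_\delta(z)$
off itself, and the isotopy $\chi_\sigma$ is generated by
$(K^\epsilon-K^\epsilon\circ f)\circ\tilde g_\sigma$. Take a smooth
$0\le\zeta\le1$, supported in $B_{2\delta}(z)$ and equal to $1$ near
$\bar B_\delta(z)$. The flow of
\[
D_\sigma=(\zeta\circ\chi_\sigma^{-1})\cdot
\bigl((K^\epsilon-K^\epsilon\circ f)\circ\tilde g_\sigma\bigr)
\]
agrees with $\chi_\sigma$ on $B_\delta(z)$. Since
$\tilde g_\sigma\chi_\sigma=g_\sigma$, we have
$|D_\sigma|\le\max_{Q'}|K^\epsilon-K^\epsilon\circ f|$. This maximum tends to
$0$ with $\epsilon$, because limits of trajectories of $G^\epsilon$ starting
in $Q'$ are trajectories of $G$ starting in $Q$. This contradicts
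\eqref{e:hofer}.
\end{proof}

Call a curve \emph{$k$-quasi-periodic} if it has the form
$t\mapsto Z(t\omega)$, where $\omega\in\R^k$ and $Z$ is a Lipschitz map on
$\T^k=\R^k/\mathbb Z^k$. The following criterion does not require an action
of $\R^k$.

\begin{lemma}\label{l:qp}
Let $\Phi$ be a Borel flow with continuous orbits on a bounded Borel subset
of $\R^{2n}$, preserving a probability measure $\mu$. Put
$\rho(z,z')=\sup_t|\Phi_tz-\Phi_tz'|$. Let $E$ be a Borel subset and
$\pi:\R^{2n}\to\R^k$ a linear map such that $\pi_\#(\mu|_E)$ is absolutely
continuous and
\begin{equation}\label{e:equi}
\rho(z,z')\le C\,|\pi z-\pi z'|\qquad(z,z'\in E)\,.
\end{equation}
Then the orbit of $\mu$-almost every $z\in E$ is $k$-quasi-periodic.
\end{lemma}

\begin{proof}
The metric space $(E,\rho)$ is separable. After removing a null set from $E$,
every $\rho$-ball centered in $E$ has positive measure. The maps $\Phi_t$
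preserve both $\rho$ and $\mu$, so the orbit of each $z\in E$ is totally
bounded for $\rho$. This is Bochner's definition of almost periodicity of
$t\mapsto\Phi_tz$; see \cite{Besicovitch}. The Fourier coefficients
\[
a_\lambda(z)=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\lambda t}\,\Phi_tz\dd t
\]
are $1$-Lipschitz for $\rho$, and
$a_\lambda(\Phi_tz)=e^{i\lambda t}a_\lambda(z)$. By separability, all but
countably many of them vanish on $E$. The Bochner--Fej\'er sums $\sigma_N(z)$
for this countable set of frequencies are finite linear combinations of the
$a_\lambda(z)$ with constant coefficients, and they converge to $z$. They are
$1$-Lipschitz for $\rho$, since their kernels are nonnegative with mean one.

By \eqref{e:equi} we may regard these functions as uniformly Lipschitz
functions of $y\in A=\pi(E)$. Their differentials are defined almost
everywhere on $A$ by means of Lipschitz extensions. As $\pi\sigma_N(y)\to y$,
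the differentials $D(\pi\sigma_N)$ converge weakly$^*$ on $A$ to the
identity. Let $\Pi(y)$ be the orthogonal projector onto
$\bigcap_\lambda\ker Da_\lambda(y)$. Then $D(\pi\sigma_N)\Pi=0$, so $\Pi=0$
almost everywhere. Thus at almost every $y$ some $k$-tuple
$(a_{\lambda_1},\dots,a_{\lambda_k})$ has an injective differential. The set
where a Lipschitz map has an injective differential is a countable union of
Borel sets on which it is bi-Lipschitz \cite[3.2.2]{Federer}. Hence $E$ is
covered, up to a $\mu$-null set, by countably many Borel sets $E'$, each with
its own $\lambda_j$, on which
\begin{equation}\label{e:finite}
\rho(z,z')\le C'\sum_{j=1}^k|a_{\lambda_j}(z)-a_{\lambda_j}(z')|\,.
\end{equation}

By Birkhoff's theorem, for almost every $z\in E'$ the set
$\{t:\Phi_tz\in E'\}$ has positive density. Fix such a $z$. Let $\mathbb G$ be
the completion of $\R$ for the pseudometric $\rho(\Phi_tz,\Phi_{t'}z)$. It is
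a compact connected abelian group; write $\|g\|$ for the distance from $g$ to
$0$. If $a_{\lambda_j}(z)\ne0$, then $e^{i\lambda_jt}$ extends to a continuous
character $\chi_j$ of $\mathbb G$. Otherwise put $\chi_j=1$.

The line $\R$ is equidistributed in $\mathbb G$, so the closure $\mathcal T$
of $\{t:\Phi_tz\in E'\}$ has positive Haar measure. By \eqref{e:finite},
\begin{equation}\label{e:char}
\|g\|\le C''\sum_{j=1}^k|\chi_j(g)-1|
\end{equation}
for $g\in\mathcal T-\mathcal T$, and this set is a neighborhood of $0$ by
Steinhaus' theorem. So $(\chi_1,\dots,\chi_k)$ has finite kernel, and
$\mathbb G$ is locally isomorphic to a closed subgroup of $\T^k$. Therefore
$\mathbb G$ is a torus of dimension at most $k$. The orbit extends to a map
$Z$ on $\mathbb G$ with $|Z(g)-Z(g')|\le\|g-g'\|$, and by \eqref{e:char} this
map is Lipschitz for a flat metric. If the dimension is less than $k$, add
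angles on which $Z$ does not depend.
\end{proof}


\section{Main Results}

Let $K$ be DC on $\Omega$. For almost every $z$ put
\[
I_t(z)=\int_0^t(\psi\cdot\dot x-\cH)\dd t'\,,\qquad
A_s(z)=\int_0^s(\psi\cdot\dot x-K)\dd s'\,,
\]
where the integrals are taken along the trajectories of $\cH$ and of $K$,
respectively, that start at $z$. Thus $I_t(z)=\int_0^tL\dd t'$ is the cost of
the extremal issued from $z$. Call an open set $Q$ \emph{$T$-confined} if all
trajectories of $\cH$ starting in $Q$ stay in one compact subset of $\Omega$
for $0\le t\le T$. Every point of $\Omega$ has a $T$-confined neighborhood for
some $T>0$.

We say that $K$ \emph{generates a symmetry} of $(P)$ if, for every
$T$-confined $Q$ and every compact $Q_0\subset Q$, there is $\varepsilon>0$
such that for all $0\le t\le T$ and $|s|<\varepsilon$, almost everywhere on
$Q_0$,
\begin{gather}
\Phi^K_s\circ\Phi_t=\Phi_t\circ\Phi^K_s\,,\label{e:sym1}\\
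I_t\circ\Phi^K_s=I_t+A_s\circ\Phi_t-A_s\,.\label{e:sym2}
\end{gather}
The first identity says that $\Phi^K_s$ maps extremals to extremals. The
second says that it preserves their cost up to the gauge term $A_s$.

\begin{theorem}[Noether's principle and its converse]\label{t:noether}
Assume \textup{(H1)--(H3)}. For a locally Lipschitz function $K$ on $\Omega$,
the following are equivalent:
\begin{itemize}
\item[\textup{(a)}] $K$ is a conservation law;
\item[\textup{(b)}] $\{K,\cH\}=0$ almost everywhere.
\end{itemize}
If $K$ is DC, they are also equivalent to:
\begin{itemize}
\item[\textup{(c)}] $K$ generates a symmetry of $(P)$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas~\ref{l:semiconvex} and~\ref{l:all} show that (b) implies (a). If (a)
holds, then $\{K,\cH\}(\Phi_tz)=0$ for almost all $(z,t)$, and (b) follows on
letting $t\to0$.

Let $K$ be DC, and fix $Q$, $T$, $Q_0$. Let $Q_1$ be the compact set in the
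definition of confinement. Multiply $\cH$ and $K$ by a cutoff equal to $1$ on
a neighborhood $N$ of $Q_1$. Choose $\varepsilon$ so that, for
$|s|\le\varepsilon$, the trajectories of $K$ from $Q_0$ stay in $Q$ and those
from $Q_1$ stay in $N$. If (b) holds, Lemmas~\ref{l:all} and~\ref{l:commute}
give \eqref{e:sym1}. It remains to compare (b) with \eqref{e:sym2}, assuming
\eqref{e:sym1}.

Let $(t,s)$ run over a countable dense product set. For almost every
$z\in Q_0$, the common value at $z$ of the two sides of \eqref{e:sym1} is
Lipschitz in $t$ and in $s$, with a uniform constant. Let $\Psi_z(t,s)$ be its
Lipschitz extension. Adding a value of $t$ or $s$ to the countable set changes
$\Psi_z$ only for a null set of $z$. So for each fixed $s$ and almost every
$z$, $\Psi_z(\cdot,s)$ is the trajectory of $\cH$ through $\Phi^K_sz$, and
likewise for fixed $t$. By Fubini's theorem, for almost all $(z,t,s)$ the
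point $\Psi_z(t,s)$ avoids any prescribed null set, and
\[
\partial_t\Psi_z=J\nabla\cH(\Psi_z)\,,\qquad
\partial_s\Psi_z=J\nabla K(\Psi_z)\,.
\]
The exterior derivative of the form
$\Psi_z^*(\psi\cdot\mathrm dx)-\cH(\Psi_z)\dd t-K(\Psi_z)\dd s$ is therefore
$\{\cH,K\}(\Psi_z)\dd t\wedge\mathrm ds$. Stokes' formula, which holds for
Lipschitz maps, gives
\[
I_t(z)+A_s(\Phi_tz)-I_t(\Phi^K_sz)-A_s(z)
=\int_0^t\!\!\int_0^s\{\cH,K\}(\Psi_z)\dd s'\dd t'\,.
\]
Hence (b) implies \eqref{e:sym2}. Conversely, \eqref{e:sym2} for rational
$t,s$ gives $\{\cH,K\}(\Psi_z(t,s))=0$ for almost all $(z,t,s)$. Letting
$(t,s)\to0$ we obtain (b) on $Q_0$, and such sets cover a neighborhood of each
point of $\Omega$.
\end{proof}

In the next theorem $k=n$ is the case of Liouville and Arnold, and $k<n$ is
the noncommutative case. We write $\vol_k$ for $k$-dimensional Hausdorff
measure.

\begin{theorem}[Liouville's theorem for $(P)$]\label{t:liouville}
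Assume \textup{(H1)--(H3)} and let $1\le k\le n$. Let
$F=(F_1,\dots,F_{2n-k})$ be locally Lipschitz on $\Omega$, with
$F_1,\dots,F_k$ DC, and suppose that almost everywhere
\[
\{F_j,\cH\}=0\,,\qquad\{F_j,F_i\}=0\qquad(j\le2n-k,\ i\le k)\,.
\]
Let $\Omega_*$ be the set of points $z$ at which $DF$ exists and has rank
$2n-k$, and whose connected component in $F^{-1}(F(z))$ is compact.
\begin{itemize}
\item[\textup{(i)}] For almost every $z\in\Omega_*$, the extremal through $z$
is unique, is defined on $\R$, and is $k$-quasi-periodic.
\item[\textup{(ii)}] Suppose also that $F_1=\cH$ and that at most one of
$F_2,\dots,F_k$ is not semiconvex. Then for almost every $z\in\Omega_*$ there
are a lattice $\Gamma\subset\R^k$ of rank $k$ and a Lipschitz map
\[
\Psi:\R^k/\Gamma\to F^{-1}(F(z))\,,\qquad\Psi(0)=z\,,
\]
which is one-to-one outside a null set and satisfies
$\partial_i\Psi=J\nabla F_i(\Psi)$ almost everywhere. For $s=0$ and for almost
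every $s$, the extremal through $\Psi(s)$ is $t\mapsto\Psi(s+te_1)$. For
almost every $c$, countably many of these tori cover $\vol_k$-almost all of
the compact components of $F^{-1}(c)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: localization.} A compact component of a locally compact
Hausdorff space is contained in a compact open subset. So each
$z_0\in\Omega_*$ has an open neighborhood $O$, with compact closure in
$\Omega$, such that $F(z_0)\notin F(\partial O)$. Let $D$ be an open ball
about $F(z_0)$ that misses $F(\partial O)$, and put
\[
V=O\cap F^{-1}(D)\,,\qquad V_c=O\cap F^{-1}(c)\quad(c\in D)\,.
\]
Each $V_c$ is compact. Countably many sets $V$ cover $\Omega_*$, so we fix
one. We multiply $\cH$ and $F$ by a cutoff equal to $1$ near $\bar O$.

By Lemma~\ref{l:all}, every trajectory of $\cH$ that meets $V$ stays in one
$V_c$. For $i\le k$ put $X_i=J\nabla F_i$ and $\Theta^i=\Phi^{F_i}$. Since
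$DF\,X_i=0$ almost everywhere in $O$, almost every trajectory of $F_i$ that
starts in $V$ also stays in one $V_c$. Lemma~\ref{l:commute} with $Q=V$ gives
\begin{equation}\label{e:comm}
\Phi_t\Theta^i_s=\Theta^i_s\Phi_t\quad\text{almost everywhere in $V$,
for all $s,t\in\R$.}
\end{equation}

\emph{Step 2: derivative bounds independent of time.} Let $\Lambda\ge1$ bound
$|z|$ and the $|X_i|$ on $V$. Let $\mathcal F$ be the countable family formed
by the constant $1$ and the components of $\Phi_t|_V$, $t\in\mathbb Q$. By
\eqref{e:comm}, $|f\circ\Theta^i_s-f|\le\Lambda|s|$ almost everywhere for
$f\in\mathcal F$. If $\zeta$ is Lipschitz with compact support in $V$, then
$\int_Vf\,(\zeta\circ\Theta^i_s-\zeta)=\int_V\zeta\,(f\circ\Theta^i_{-s}-f)$.
Dividing by $s$ and letting $s\to0$ gives
$|\int fX_i\cdot\nabla\zeta|\le\Lambda\int|\zeta|$. Let $b$ be bounded and of
bounded variation. Replacing $\zeta$ by $b^\epsilon\zeta$, with $b^\epsilon$ a
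mollification, and passing to the limit, we get
\begin{equation}\label{e:bv}
\Bigl|\int f\,bX_i\cdot\nabla\zeta\dd z\Bigr|
\le\Lambda\|b\|_\infty\int|\zeta|\dd z+\Lambda^2\int|\zeta|\dd|Db|\,.
\end{equation}

\emph{Step 3: a Lipschitz estimate on the level sets.} We adapt the slicing
argument used for currents in \cite{AmbrosioKirchheim}. Let
$\pi:\R^{2n}\to\R^k$ be a coordinate projection and $\chi\in C_c^\infty(V)$.
Put $P=(F,\pi)$, and denote points of its target by $(c,y)$. Let $M$ be the
matrix with columns $\pi X_1,\dots,\pi X_k$, and $(b_{ij})$ its adjugate. The
$b_{ij}$ are bounded and of bounded variation on $V$. The fields
$Y_j=\sum_ib_{ij}X_i$ satisfy $DF\,Y_j=0$ and $\pi Y_j=(\det M)e_j$. Apply
\eqref{e:bv} with $\zeta=\chi\cdot(\xi\circ P)$ and sum over $i$. For the
signed measures $m^f=P_\#(f\chi\det M\dd z)$ this gives
\begin{equation}\label{e:slice}
\Bigl|\int\partial_{y_j}\xi\dd m^f\Bigr|\le\int|\xi|\dd\nu
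\qquad(\xi\in C_c^1,\ j\le k)\,,
\end{equation}
with one finite measure $\nu$ for all $f\in\mathcal F$.

Write $m^f=\mathrm dc\otimes m^f_c$ and $\nu=\mathrm dc\otimes\nu_c$, up to
measures carried by a Lebesgue null set of values of $c$. Take
$\xi=\xi_1(c)\xi_2(y)$ in \eqref{e:slice}, with $\xi_2$ in a countable dense
family. We find that $|\partial_{y_j}m^f_c|\le\nu_c$ for almost every $c$. So
$m^f_c$ is a function $v_f(c,\cdot)$ of bounded variation, and $v_f$ is the
density of the absolutely continuous part of $m^f$. By the area formula,
almost everywhere,
\begin{equation}\label{e:area}
v_f(c,y)=\sum_{P(z)=(c,y)}\frac{f(z)\chi(z)\det M(z)}{|\det DP(z)|}\,.
\end{equation}
Let $g(c,\cdot)$ be the Hardy--Littlewood maximal function of $\nu_c$, which
is finite almost everywhere. The pointwise inequality for functions of
bounded variation \cite[Theorem~5.34]{AFP} gives, at Lebesgue points $y,y'$
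of $v_f(c,\cdot)$,
\begin{equation}\label{e:max}
|v_f(c,y)-v_f(c,y')|\le C_k\bigl(g(c,y)+g(c,y')\bigr)|y-y'|\,.
\end{equation}

Let $E(\pi,\chi)$ be the Borel set of points $z$ at which $\chi$, $\det M$ and
$\det DP$ are nonzero, and such that $P^{-1}(Pz)$ contains no other point of
$\operatorname{supp}\chi$. On this set, preimages under $P$ of null sets are
null. After removing a null set from it, \eqref{e:max} applies at its images
for all $f\in\mathcal F$, and \eqref{e:area} gives $v_1(Pz)\ne0$ and
$f(z)=v_f(Pz)/v_1(Pz)$. Consider the subset $E$ where $g\circ P\le N$ and
$|v_1\circ P|\ge1/N$, for an integer $N$. Since $|f|\le\Lambda$, we obtain
\begin{equation}\label{e:level}
\sup_{t\in\R}|\Phi_tz-\Phi_tz'|\le C_E|\pi z-\pi z'|
\qquad(z,z'\in E,\ F(z)=F(z'))\,.
\end{equation}

Countably many sets $E$ cover almost all of $V\cap\Omega_*$. Indeed, at almost
every point $z$ of this set the $X_i(z)$ form a basis of $\ker DF(z)$. For
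some $\pi$, both $M(z)$ and $DP(z)$ are then invertible, so $z$ is isolated in
$P^{-1}(Pz)$. Thus $z\in E(\pi,\chi)$ for some $\chi$ from a fixed countable
family of bump functions.

\emph{Step 4: proof of \textup{(i)}.} Let $\mu_c$ be the conditional
probabilities of Lebesgue measure on $V$, given $F=c$. The following holds for
almost every $c$ with respect to the image measure under $F$. The measure
$\mu_c$ is carried by $V_c\cap R_{\cH}$. It is invariant under $\Phi_t$ for
rational $t$, by uniqueness of disintegration, and hence for all $t$. Each
$\pi_\#(\mu_c|_E)$ is absolutely continuous, because
$P_\#(\mathrm dz|_E)$ is. By \eqref{e:level} and Lemma~\ref{l:qp},
$\mu_c$-almost every point of $E$ has a $k$-quasi-periodic orbit.

The points with such an orbit form a Borel set, since bounds on $|\omega|$ and
on the Lipschitz constant of $Z$ define closed subsets of $R_{\cH}$.
Integration in $c$ proves (i).

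\emph{Step 5: proof of \textup{(ii)}.} Of any two of $F_1,\dots,F_k$, one is
semiconvex. By Lemma~\ref{l:all}, all its trajectories from $V$ preserve $F$.
By Lemma~\ref{l:commute}, the flows $\Theta^1,\dots,\Theta^k$ commute almost
everywhere in $V$. As in the proof of Theorem~\ref{t:noether}, for almost
every $z\in V$ we get a Lipschitz map $\Psi_z:\R^k\to V_{F(z)}$ with
$\Psi_z(te_1)=\Phi_tz$ and $\partial_i\Psi_z=X_i(\Psi_z)$ almost everywhere.
For each $s$ we have $\Psi_z(s)=\Theta^1_{s_1}\cdots\Theta^k_{s_k}z$ for almost
every $z$. By the group law and Fubini's theorem, for almost every $z$,
\begin{equation}\label{e:group}
\Psi_{\Psi_z(s)}=\Psi_z(s+\cdot)\quad\text{for almost every }s\,.
\end{equation}
Let $\Gamma$ be the closed group of periods of $\Psi_z$. By \eqref{e:group},
the induced map on $\R^k/\Gamma$ is one-to-one outside a null set, and the
extremals are as stated.

Put $\mathcal J=|X_1\wedge\dots\wedge X_k|$, so that $\mathcal J\circ\Psi_z$ is
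the Jacobian of $\Psi_z$. By the mean ergodic theorem, its averages over the
cubes $[-N,N]^k$ converge, along a subsequence and for almost every $z$, to the
conditional expectation of $\mathcal J$ given the invariant sets. This limit is
positive almost everywhere on $\{\mathcal J>0\}\supset V\cap\Omega_*$. For such
$z$ the group $\Gamma$ contains no line, so it is discrete. For almost every
$z\in V\cap\Omega_*$ the area and coarea formulas also give
\[
\int_{\R^k/\Gamma}\mathcal J\circ\Psi_z\dd s\le\vol_k(V_{F(z)})<\infty\,.
\]
If $\Gamma$ had rank $l<k$, the integral over $[-N,N]^k$ would be $O(N^l)$ and
the averages would tend to $0$. So $\Gamma$ has rank $k$.

Each of these tori has positive $k$-volume. By \eqref{e:group}, two of them
that meet in a set of positive $k$-volume coincide, so a level set of finite
volume contains only countably many. By the coarea formula, for almost every
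$c$ they pass through $\vol_k$-almost every point of $V_c$.
\end{proof}

\begin{remark}
Let $x^s$ be the state component of $\Phi^K_s$. Then
$K=\psi\cdot\partial_sx^s|_{s=0}-\partial_sA_s|_{s=0}$ almost everywhere, so
$K$ is the Noether quantity of the symmetry it generates. Unlike the
transformations of \cite{Torres}, this symmetry acts on the costate too, and
it may be discontinuous. Theorem~\ref{t:noether} covers time-dependent $C^2$
data once time is adjoined as a state.
\end{remark}

\begin{remark}
The exceptional null set in Theorem~\ref{t:liouville} cannot be removed. For
$\dot x=u$, $|u|\le1$, $L=-(x^2-1)^2$ one has $\cH=|\psi|+(x^2-1)^2$. The level
$\cH=1$ is a figure eight. An extremal on it reaches the origin in finite time,
may rest there for any time, and may leave along either loop.
\end{remark}


\section{A Bang-Bang Lattice}

We apply Theorem~\ref{t:liouville} to a problem in which all the conservation
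laws used are nonsmooth. They are the tropical limits of the integrals of the
periodic Volterra lattice; compare \cite{InoueTakenawa} for the Toda case. With
$x_{n+1}=0$, put
\[
y_{2i-1}=\psi_i\,,\quad y_{2i}=x_i-x_{i+1}\quad(1\le i\le n)\,,\qquad
y_{2n+1}=-x_1-\sum_i\psi_i\,.
\]
The only linear relation among these functions is $\sum y_i=0$. Regard them as
weights on the edges of a cycle of length $2n+1$. Then $\{y_i,y_{i+1}\}=-1$
cyclically, and nonadjacent weights commute. For a matching $S$, that is, a set
of pairwise disjoint edges, write
$y_S=\sum_{i\in S}y_i=\psi\cdot f_S-\ell_S(x)$. Given $c_1,\dots,c_n>0$,
consider the problem
\[
\int_a^b\sum_Su_S\,\ell_S(x)\dd t\to\min\,,\quad \dot x=\sum_Su_Sf_S\,,\quad
u_S\ge0\,,\quad\sum_{|S|=j}u_S=c_j\,,
\]
where $S$ runs over the nonempty matchings and $1\le j\le n$. It satisfies
(H1)--(H3) on $\R^{2n}$, and
\[
\cH=\sum_{j=1}^nc_jK_j\,,\qquad K_j=\max_{|S|=j}y_S\,.
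\]
The $K_j$ are convex, and $K_1$ has compact level sets.

At almost every point, each $K_j$ has a unique maximizing matching $S_j$. The
symmetric difference of $S_j$ and $S_l$ is a disjoint union of alternating
paths. None of them has an even number of edges. Otherwise, exchanging its
edges between $S_j$ and $S_l$ would preserve both sizes and the total weight,
against uniqueness. Along a path with an odd number of edges, the contributions
to $\{y_{S_j},y_{S_l}\}$ alternate in sign and cancel. So $\{K_j,K_l\}=0$.

Exchanging two paths at once shows likewise that $S_j$ and $S_{j+1}$ differ by
a single path. Hence the sets of vertices covered by $S_1,\dots,S_n$ form a
strictly increasing chain of nonempty proper subsets. Their indicators and the
constant function are linearly independent, and therefore so are the $y_{S_j}$.
By Theorem~\ref{t:liouville}(ii) for $F=(\cH,K_2,\dots,K_n)$, almost every
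extremal is a linear motion on a Lipschitz $n$-torus.


\section{Motion over a Ridge of Variable Height}\label{s:ridge}

The maximum principle remains valid when the gradients in (H3) are only
positive-linearly independent \cite{Dmitruk}. We show that our theorems do not.
The mechanism is a branched double cover, as in Nelson's example
\cite{Nelson,BianchiniTalamini} and in pseudo-integrable billiards
\cite{RichensBerry}. The return map is a two-point extension of a rotation, of
the kind studied by Veech \cite{Veech}.

Let $x_1\in\R$ and $x_2\in\R/2\pi\mathbb Z$. Only the part $|x_1|<11$ is used,
and it may be identified with a plane annulus. Choose
$\beta\in C_c^\infty((3,4))$ with $0\le\beta\le1/10$, such that
$\alpha=\int\beta$ is an irrational multiple of $\pi$. Put
\begin{gather*}
y=|x_1|\,,\qquad\theta=x_2-\int_0^y\beta\,,\qquad b=2+\cos\theta\,,\\
W=(b-y)_++(y-4-b)_+-\tfrac12(y-4-2b)_+\,.
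\end{gather*}
We have $(b-y)_+=(x_1+b)_++(x_1-b)_+-(2x_1)_+$, and
$(y-c)_+=(x_1-c)_++(-x_1-c)_+$ for $c>0$. So $W=\sum_i(g_i)_+-\sum_j(h_j)_+$ for
finitely many smooth functions $g_i(x)$, $h_j(x)$. Consider the problem
\begin{gather*}
\int\Bigl(\sum_jv_j-\sum_iw_ig_i(x)\Bigr)\dd t\to\min\,,\qquad
\dot x_1=u\,,\quad\dot x_2=\beta(y)\,,\\
|u|\le1\,,\qquad0\le w_i\le1\,,\qquad v_j\ge0\,,\qquad v_j\ge h_j(x)\,.
\end{gather*}
It satisfies (H1) and (H2). The active gradients are always positive-linearly
independent, but (H3) fails where $v_j=h_j=0$. The maximized Hamiltonian is the
DC function $\cH=|\psi_1|+\beta(y)\psi_2+W$.

On $\Omega=\{1<\cH<3,\ |\psi_2|<10\}$ define
\[
K=\psi_2-\tau\sin\theta\,,\qquad
\tau=m+\sgn(x_1\psi_1)\,(m-W)_+\,,\qquad m=\min\{b,\cH\}\,.
\]
If $x_1=0$, then $W=b$. If $\psi_1=0$, then $\beta=0$ and $W=\cH$, because
$\beta\ne0$ would force $W=0$ and $\cH<1$. In both cases $(m-W)_+=0$. So $K$ is
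a continuous selection of finitely many smooth functions, and hence it is DC
\cite{VeselyZajicek}.

Away from the switching sets, $\dot y=\sgn(x_1\psi_1)$, and $\theta$ is constant
except during inward motion through $3<y<4$. There are four cases.
\begin{itemize}
\item If $y<b$, then $\dot\psi_2=\sin\theta$ and $\dot\tau=1$.
\item If $b<y<4+b$, then $\dot\psi_2=0$. During outward motion $\theta$ and
$\tau$ are constant, and during inward motion $\tau=0$.
\item If $4+b<y<4+2b$, then $\dot\psi_2=-\sin\theta$ and $\dot\tau=-1$.
\item If $y>4+2b$, then $\dot\psi_2=\dot\tau=0$.
\end{itemize}
Thus $\{K,\cH\}=0$ almost everywhere. Also
$\partial(\cH,K)/\partial(\psi_1,\psi_2)=\pm1$ almost everywhere. Since
$0\le\tau\le2\cH$, the level sets of $(\cH,K)$ with $|K|<4$ are compact. All the
hypotheses of Theorem~\ref{t:liouville} other than (H3) hold, with $k=n=2$.

Nevertheless, $K$ is not constant along the singular extremals
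$x_1=\psi_1=0$, $\dot x_2=0$, $\dot\psi_2=\sin x_2\ne0$. So (b) does not imply
(a) in Theorem~\ref{t:noether}.

Now take an extremal with $\cH=e$ and $|K|<4$. Let $t_j$ be the successive times
at which it crosses $y=3$ inwards, and put $b_j=2+\cos x_2(t_j)$. We exclude the
null set of extremals for which some $b_j$ equals $e$. After $t_j$, the variable
$y$ decreases to $(b_j-e)_+$, increases to $4+2e+(b_j-e)_+$, and returns to $3$,
always at unit speed. Hence
\[
t_{j+1}-t_j=8+4e\,,\qquad x_2(t_{j+1})=x_2(t_j)+2\alpha\,.
\]
Moreover $x_1(t_j)=\pm3$, and the sign changes from $t_j$ to $t_{j+1}$ exactly
when $b_j<e$. If $x_1(\cdot)$ were Bohr almost periodic, the sequence $x_1(t_j)$
would be almost periodic with two values, hence periodic. But the set
$\{j:b_j<e\}$ is not periodic, because $x_2(t_j)$ is dense in the circle along
every arithmetic progression and $1<e<3$. Therefore almost no extremal in the
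open set $\Omega\cap\{|K|<4\}$ is quasi-periodic.

\begin{remark}
The example also shows that the extra hypothesis in
Theorem~\ref{t:liouville}(ii) is needed when $k=n=3$. The problem
$\dot x_1=\dot x_2=0$, $\dot x_3=u$, $L=(u^2-x_3^2)/2$ satisfies (H1)--(H3).
Let $F_1$ be its Hamiltonian, and let $F_2$, $F_3$ be the functions $\cH$, $K$
above. Then (i) holds. The tori of (ii) do not exist, since almost every
trajectory of $F_2$ on them would be quasi-periodic.
\end{remark}


\begin{thebibliography}{99}
\small

\bibitem{Alberti} G. Alberti, Rank one property for derivatives of functions
with bounded variation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 123 (1993),
239--274.

\bibitem{Ambrosio} L. Ambrosio, Transport equation and Cauchy problem for $BV$
vector fields, \emph{Invent. Math.} 158 (2004), 227--260.

\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded
Variation and Free Discontinuity Problems}, Oxford Univ. Press, 2000.

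\bibitem{AmbrosioKirchheim} L. Ambrosio, B. Kirchheim, Currents in metric
spaces, \emph{Acta Math.} 185 (2000), 1--80.

\bibitem{ArnaudXue} M.-C. Arnaud, J. Xue, A $C^1$ Arnol'd--Liouville theorem,
arXiv:1612.08755.

\bibitem{Arnold} V. I. Arnold, \emph{Mathematical Methods of Classical
Mechanics}, 2nd ed., Springer, 1989.

\bibitem{AubinCellina} J.-P. Aubin, A. Cellina, \emph{Differential Inclusions},
Springer, 1984.

\bibitem{Besicovitch} A. S. Besicovitch, \emph{Almost Periodic Functions},
Cambridge Univ. Press, 1932.

\bibitem{BianchiniTalamini} S. Bianchini, L. Talamini, Rough vector fields with
vanishing Lie brackets, arXiv:2611.24175.

\bibitem{Bouchut} F. Bouchut, Renormalized solutions to the Vlasov equation
with coefficients of bounded variation, \emph{Arch. Ration. Mech. Anal.} 157
(2001), 75--90.

\bibitem{CaravennaCrippa} L. Caravenna, G. Crippa, A directional Lipschitz
extension lemma, with applications to uniqueness and Lagrangianity for the
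continuity equation, \emph{Comm. Partial Differential Equations} 46 (2021),
1488--1520.

\bibitem{CardinViterbo} F. Cardin, C. Viterbo, Commuting Hamiltonians and
Hamilton--Jacobi multi-time equations, \emph{Duke Math. J.} 144 (2008),
235--284.

\bibitem{ColomboTione} M. Colombo, R. Tione, On the commutativity of flows of
rough vector fields, \emph{J. Math. Pures Appl.} 159 (2022), 294--312.

\bibitem{Dmitruk} A. V. Dmitruk, Maximum principle for the general optimal
control problem with phase and regular mixed constraints, \emph{Comput. Math.
Model.} 4 (1993), 364--377.

\bibitem{Federer} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{Hartman} P. Hartman, On functions representable as a difference of
convex functions, \emph{Pacific J. Math.} 9 (1959), 707--713.

\bibitem{Hofer} H. Hofer, On the topological properties of symplectic maps,
\emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 25--38.

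\bibitem{HoferZehnder} H. Hofer, E. Zehnder, \emph{Symplectic Invariants and
Hamiltonian Dynamics}, Birkh\"auser, 1994.

\bibitem{HLS} V. Humili\`ere, R. Leclercq, S. Seyfaddini, New
energy-capacity-type inequalities and uniqueness of continuous Hamiltonians,
arXiv:1209.2134.

\bibitem{InoueTakenawa} R. Inoue, T. Takenawa, Tropical spectral curves and
integrable cellular automata, \emph{Int. Math. Res. Not.} (2008).

\bibitem{Nekhoroshev} N. N. Nekhoroshev, Action-angle variables and their
generalizations, \emph{Trans. Moscow Math. Soc.} 26 (1972), 180--198.

\bibitem{Nelson} E. Nelson, Analytic vectors, \emph{Ann. of Math.} 70 (1959),
572--615.

\bibitem{Pukhlikov} A. V. Pukhlikov, Liouville's theorem in optimal control
problems (Russian), \emph{Differ. Uravn.} 30 (1994), no.~11, 1958--1965.

\bibitem{RampazzoSussmann} F. Rampazzo, H. J. Sussmann, Commutators of flow
maps of nonsmooth vector fields, \emph{J. Differential Equations} 232 (2007),
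134--175.

\bibitem{RichensBerry} P. J. Richens, M. V. Berry, Pseudointegrable systems in
classical and quantum mechanics, \emph{Physica D} 2 (1981), 495--512.

\bibitem{RST} C. Rigoni, E. Stepanov, D. Trevisan, Lie brackets of nonsmooth
vector fields and commutation of their flows, \emph{J. Lond. Math. Soc.} 106
(2022), 1232--1256.

\bibitem{RochaTorres} E. A. M. Rocha, D. F. M. Torres, Quadratures of
Pontryagin extremals for optimal control problems, arXiv:math/0511355.

\bibitem{Tikhomirov} V. M. Tikhomirov, \emph{Fundamental Principles of the
Theory of Extremal Problems}, Wiley, 1986.

\bibitem{Torres} D. F. M. Torres, On the Noether invariance principle for
constrained optimal control problems, Research report CM04/I-12, Univ. Aveiro;
\emph{WSEAS Trans. Math.} 3 (2004).

\bibitem{Veech} W. A. Veech, Strict ergodicity in zero dimensional dynamical
systems and the Kronecker--Weyl theorem mod 2, \emph{Trans. Amer. Math. Soc.}
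140 (1969), 1--33.

\bibitem{VeselyZajicek} L. Vesel\'y, L. Zaj\'\i\v{c}ek, Delta-convex mappings
between Banach spaces and applications, \emph{Dissertationes Math.} 289 (1989).

\end{thebibliography}

\end{document}
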